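# THE FORGETTING LAW OF FINITE-PRECISION CONTINUAL LEARNING ON GAUSSIAN TASKS: AN INFORMATION-THEORETIC APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How slowly can a continual learner forget if its memory never grows? We answer this question for an endless stream of independent two-class isotropic Gaussian tasks, in the high-dimensional limit and without task identity at test time. The learner is arbitrary, except that it keeps at most $b$ bits per dimension between tasks. Let $a_k$ be a nonincreasing target for the advantage over chance on the task of age $k$. Up to a constant factor in $a$, which depends only on the signal strength and the sample ratio, the target can be met if and only if

$$\Big(\sum_k a_k^2\Big)^{1/2}+\frac1{\sqrt b}\sum_k\frac{\big(\sum_{l\ge k}a_l^2\big)^{1/2}}{k\sqrt{\ln(ek)}}\le 1 .$$

Decay like $k^{-1/2}(\ln k)^{-\gamma}$ is therefore possible at finite precision exactly when $\gamma>1$, against $\gamma>1/2$ with unlimited memory. The bound is attained by an SPCA classifier with optimized labels, whose weights are computed from counters of unequal lengths. For curves with finitely many polynomially separated plateaus, we find the optimal number of bits with its exact leading constant.

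## 1 INTRODUCTION

**Continual learning paradigm.** A continual learner receives tasks one at a time and should remain accurate on those it has left behind. When the stream has no end, its performance is a *forgetting curve*: the accuracy on a task as a function of the age of that task. The head of the curve measures *plasticity* and its tail measures *stability*.

**Challenges in continual learning.** To settle the *stability-plasticity* dilemma, one must say which curves a fixed memory can sustain. The answer should cover every use of that memory, including replay, regularization and changes of architecture. It must count bits, since one real number can encode an entire history.

**State of the art.** Yang, Tiomoko & Wang (2023) analyze a learner based on Supervised Principal Component Analysis (SPCA). Its classifier is a sum of empirical task means, weighted by labels. Labels tuned to one test task provably prevent forgetting of that task. When one classifier must serve several tasks, the labels are tuned numerically to trade the tasks against each other. This learner stores statistics of every task, so its memory grows without bound. Two questions remain: which trade-offs survive under a fixed memory, and can a different kind of learner do better? Models of bounded synapses address the first question for weights that evolve separately (Lahiri & Ganguli, 2013; Benna & Fusi, 2016). They give no bound for general learners.

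**Contributions of the paper.** We consider independent isotropic Gaussian tasks, with no task identity at test time. The dimension tends to infinity at each fixed age.

- We characterize, up to a constant factor, all nonincreasing curves achievable with $b$ bits per dimension (Theorem 1). The impossibility part allows any joint encoding of the memory and any nonlinear classifier.
- We obtain a necessary and sufficient condition for the tail of a curve to be achievable (Corollary 1). The condition is the same for every finite $b>0$, and is strictly stronger than the condition for unlimited memory.
- For finitely many polynomially separated horizons, we find the exact leading constant in the memory cost (Theorem 2).

One SPCA-based algorithm attains all these bounds. In this model, label optimization is thus optimal among all learners, up to a constant factor in general and to leading order in the setting of Theorem 2.

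**Outlines.** Section 2 reviews earlier work. Section 3 presents the model and the algorithm. Section 4 states the main results, and Section 5 draws consequences from them. Complete proofs are in the appendix.

**Notations.** Vectors of $\mathbb R^d$ are bold. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats. We write $\mathrm{mmse}(\boldsymbol\mu\mid\mathcal G)=\mathbb E\|\boldsymbol\mu-\mathbb E[\boldsymbol\mu\mid\mathcal G]\|^2$ and $\Psi(x)=2\,\mathbb P(\mathcal N(0,1)\le x)-1$. The constant $C$ may change from line to line, and $\asymp$ denotes equality up to such constants. They depend at most on the parameters $\kappa,c_0$ below. We use $0/0=0$ and $x/0=\infty$ for $x>0$.

## 2 RELATED WORKS

### 2.1 Continual learning

**Memory lower bounds.** Knoblauch et al. (2020) and Chen et al. (2022) show that avoiding forgetting can require a memory that grows with the number of tasks. Li et al. (2026) study the trade-off between memory and risk for regularized learners on two regression tasks. Cheng (2026) treats the parameters as a channel of finite capacity. Our question is what remains possible once the memory is fixed.

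**Bounded synapses.** The closest work on forgetting curves comes from neuroscience. Simple bounded synapses forget exponentially fast (Amit & Fusi, 1994). Cascades, and populations with several time scales, give power laws over long ranges of ages (Fusi et al., 2005; Roxin & Fusi, 2013). Lahiri & Ganguli (2013) bound the area under the curve of a Markov synapse in terms of its number of states, so such curves are summable. Benna & Fusi (2016) reach $1/\sqrt{k\ln T}$ up to age $T$ with order $\ln T$ variables per synapse. We borrow the use of many time scales from these works. Our lower bounds make no assumption on how the memory is organized or read.

### 2.2 Supervised Principal Component Analysis

SPCA is due to Barshan et al. (2011). Label optimization was introduced for multi-task learning by Tiomoko et al. (2021) and brought to continual learning by Yang, Tiomoko & Wang (2023). We keep their decision function and change what is stored. Our snapshots are related to the exponential histograms of Datar et al. (2002).

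### 2.3 On the memory needed to compute sums

Braverman et al. (2020) prove that estimating the sum of $T$ random signs in a stream needs $\Omega(\log T)$ bits. Braverman et al. (2024) extend this bound, and its version for many sums, to several passes. Our Lemma 4 uses their idea of tracking explained variance and charging information to time scales. We need a bound that is linear in arbitrarily small explained fractions and holds for all scales together. Cuff et al. (2009) and Yang, Grover & Kar (2017) study the compression of one Gaussian sum along a network, and the orthogonality argument in Lemma 3 is akin to the distortion accumulation identity of the latter. A continual learner faces a further difficulty, since it must output a different weighted sum at every time.

## 3 PRELIMINARIES

### 3.1 Continual learning framework

Tasks $t=1,2,\dots$ arrive in order, each with $n$ independent training samples.

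**Assumption 1 (Distribution of the tasks).** *The task means $\boldsymbol\mu_t\sim\mathcal N(0,\frac\kappa d\mathbf I_d)$ are independent, with $\kappa>0$ fixed. A sample of task $t$ is a pair $(\mathbf x,y)$ with $y$ uniform on $\{\pm1\}$ and $\mathbf x=y\boldsymbol\mu_t+\mathbf g$, where $\mathbf g\sim\mathcal N(0,\mathbf I_d)$ is independent noise.*

**Assumption 2 (High-dimensional asymptotics).** *As $d\to\infty$, $d/n\to c_0\in(0,\infty)$.*

We set $\beta=\kappa/\sqrt{\kappa+c_0}$.

A *learner with $b$ bits per dimension* has a state $S_t$ with at most $2^{bd}$ possible values. The state $S_t$ is any measurable function of $S_{t-1}$, the training data of task $t$, the time $t$, and a random seed $\zeta$ independent of the tasks. The classifier $f_t:\mathbb R^d\to\{\pm1\}$ is any function of $(S_t,t,\zeta)$. Computation, the clock and the seed are free. The case $b=\infty$ means unlimited memory.

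At time $t$, task $t-k+1$ has *age* $k$. For a fresh sample $(\mathbf x,y)$ of that task, the *advantage* is

$$A_{t,k}=1-2\,\mathbb P\big(f_t(\mathbf x)\ne y\big),$$

where the probability is over all sources of randomness. The classifier is not told the task of $\mathbf x$, as in domain incremental learning.

**Definition 1.** A *forgetting curve* is a sequence $a_1\ge a_2\ge\dots\ge0$. It is *$b$-achievable* if there are learners with $b$ bits per dimension, one for each $d$, such that

$$\liminf_{d\to\infty}\ \inf_{t\ge k}A_{t,k}\ \ge\ a_k\qquad\text{for every }k .$$

### 3.2 SPCA-based continual learning algorithm with counters

Let $\hat{\boldsymbol\mu}_t$ be the average of $y\mathbf x$ over the training data of task $t$. The vectors $\mathbf z_t=\hat{\boldsymbol\mu}_t/\sqrt{\kappa/d+1/n}$ are i.i.d. $\mathcal N(0,\mathbf I_d)$. SPCA classifies by the sign of $\mathbf w_t^{\mathsf T}\mathbf x$, where $\mathbf w_t$ is a sum of past $\mathbf z_\tau$ weighted by labels. If the labels are constant on ranges of ages, only a few window sums are needed. We approximate them with one counter per coordinate and some coarse snapshots of that counter.

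The parameters are:

- integer horizons $0=K_0<K_1<\dots<K_J$ with $K_j\ge2K_{j-1}$;
- fractions $1\ge\alpha_1\ge\dots\ge\alpha_J>0$ and labels $\tilde y_1,\dots,\tilde y_J$;
- a small precision $\eta$, which is a power of $1/2$.

Put $\Delta_j=\eta\,2^{\lceil\frac12\log_2K_j\rceil}$, $P_j=\Delta_j/\eta^2$ and $q_j=\lceil\eta K_j\rceil$. Coordinate $i$ has *depth* $D=\#\{j:i\le\alpha_jd\}$. Coordinates of depth zero store nothing and have weight zero.

**Algorithm 1** (one coordinate, with depth $D\ge1$ and inputs $z_t$). The seed supplies dithers $u_1,\dots,u_D$, uniform on $[0,1)$ and independent across levels and coordinates. It also supplies fictitious standard Gaussian inputs for the $2K_J$ times preceding $t=1$.

1. **Count.** Round $z_t$ to the nearest multiple of $\eta$ and add it to a running total $R_t$. Store $R_t$ modulo $P_D$.
2. **Take snapshots.** For each $j\le D$ such that $q_j$ divides $t$, store $\sigma_{j,t}=\lfloor R_t/\Delta_j+u_j\rfloor$ modulo $\eta^{-2}$.
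3. **Discard.** Let $\tau_j$ be the largest multiple of $q_j$ not exceeding $t-K_j$. Delete the level-$j$ snapshots taken before $\tau_j$.
4. **Decode.** Let $\widetilde W_j\in[-P_j/2,P_j/2)$ be congruent to $R_t-\Delta_j(\sigma_{j,\tau_j}-u_j)$ modulo $P_j$. Let $\widehat W_j$ be its deterministic affine correction (2), and let $\widehat W_0=0$.
5. **Output** the weight $w_t=\sum_{j\le D}\tilde y_j(\widehat W_j-\widehat W_{j-1})$.

Since $P_D$ is an integer multiple of each $P_j$ with $j\le D$, all steps can be carried out from the stored residues. Every snapshot is read directly from the counter, so rounding errors do not accumulate from one level to the next.

## 4 THEORETICAL ANALYSIS AND OPTIMIZATION FRAMEWORK

### 4.1 The achievable forgetting curves

For a forgetting curve $a$, define

$$\Gamma(a)=\sum_{k\ge1}\frac{\big(\sum_{l\ge k}a_l^2\big)^{1/2}}{k\sqrt{\ln(ek)}},\qquad N_b(a)=\|a\|_2+\frac{\Gamma(a)}{\sqrt b},\qquad N_\infty(a)=\|a\|_2 .$$

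**Theorem 1 (Forgetting law).** *Under Assumptions 1–2, there is a constant $C=C(\kappa,c_0)$ such that, for every $b\in(0,\infty]$ and every forgetting curve $a$:*

*(i) if $a$ is $b$-achievable, then $N_b(a)\le C$;*

*(ii) if $N_b(a)\le1/C$, then $a$ is $b$-achievable by Algorithm 1, with parameters depending on $d$.*

The term $\|a\|_2$ is the price of serving many tasks with one classifier. The term $\Gamma(a)/\sqrt b$ is the price of finite memory. The condition $\Gamma(a)<\infty$ is also the classical condition of Salem & Zygmund (1954) for the continuity of a random Fourier series, although our proof does not use this fact.

**Proof-sketch.** To any learner we attach a *retention profile* $\rho_j$. It is the fraction of the variance of a sum of $2^j$ consecutive task statistics that the state explains at the end of that block, given everything before the block. We show that $\rho_j$ is nonincreasing and that $\sum_j\rho_j\le17b$. We also show that the part of the curve produced by a linear classifier lies in an ellipsoid with squared axes of order $\rho_j$. A nonlinear classifier adds only a summable term. The union of the admissible ellipsoids is comparable to the unit ball of $N_b$. Conversely, Algorithm 1 realizes each such ellipsoid, up to constants, by keeping time scale $2^j$ on a fraction $\rho_j$ of the coordinates.

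### 4.2 Optimization framework

The labels must compensate for the fact that old tasks are held by few coordinates.

**Proposition 1 (Choice of the labels).** *Under Assumptions 1–2, for each $\varepsilon\in(0,1)$ there are $\eta$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Take horizons and fractions as in Section 3.2, and heights $h_1\ge\dots\ge h_J>0$ with*

$$\sum_jK_jh_j^2/\alpha_j\le1 .$$

*With labels $\tilde y_j=h_j/\alpha_j$, Algorithm 1 achieves the curve equal to $\Psi((1-\varepsilon)\beta h_j)$ on $(K_{j-1},K_j]$ and to zero beyond $K_J$. Its number of bits per dimension is at most*

$$\sum_j\alpha_j\Big(\frac12\log_2\frac{K_j}{\max(K_{j-1},1)}+C_\varepsilon\Big).\tag{1}$$

### 4.3 On the exact trade-off between horizons

When the horizons are far apart, no learner improves on the leading term of (1). Fix $0=x_0<x_1<\dots<x_m=1$, and fix $p_1,\dots,p_m>0$ with $\sum_ip_i<1$. Define

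$$\mathcal V(\lambda)=\min\Big\{\sum_i(x_i-x_{i-1})\alpha_i\ :\ 1\ge\alpha_1\ge\dots\ge\alpha_m>0,\ \ \sum_i\frac{p_i}{\alpha_i}\le\lambda\Big\}.$$

**Theorem 2 (On the *stability-plasticity* dilemma).** *Under Assumptions 1–2, let $K_0=0$ and $K_i=\lfloor T^{x_i}\rfloor$ for $i\ge1$. For large $T$, consider the curve*

$$a_k=\beta\sqrt{\frac{2p_i}{\pi K_i}}\quad\text{for }K_{i-1}<k\le K_i,\qquad a_k=0\quad\text{for }k>T .$$

*Let $b^\star(T)$ be the infimum of the $b$ for which it is $b$-achievable. Then*

$$\lim_{T\to\infty}\frac{b^\star(T)}{\log_2T}=\frac{\mathcal V(1)}2 .$$

In this regime, each doubling of the time scale costs half a bit on the coordinates that reach that scale. A long horizon shares the bits of the shorter ones.

## 5 APPLICATIONS

Assumptions 1–2 are in force throughout this section.

### 5.1 The slowest possible forgetting

**Corollary 1.** *Let $0<b<\infty$ and let $a$ be a forgetting curve. There is a $b$-achievable curve that agrees with $a$ at all sufficiently large ages if and only if $\Gamma(a)<\infty$. For $b=\infty$ the condition is $\|a\|_2<\infty$. For $a_k=k^{-1/2}(\ln ek)^{-\gamma}$ with $\gamma\ge0$, the two conditions are $\gamma>1$ and $\gamma>1/2$.*

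Thus an arbitrarily small positive $b$ supports the tail $1/(\sqrt k\,\ln^{1.01}k)$, and no finite $b$ supports $1/(\sqrt k\,\ln k)$.

### 5.2 Comparison with the square-root law

**Corollary 2.** *For $T\ge2$ and $b>0$, the supremum of the $\lambda$ for which $a_k=\lambda k^{-1/2}\mathbb 1\{k\le T\}$ is $b$-achievable is*

$$\asymp\ \min\Big\{\frac1{\sqrt{\ln T}},\ \frac{\sqrt b}{\ln T}\Big\}.$$

In our model, a curve of the order obtained by Benna & Fusi (2016) therefore costs $\Theta(\log T)$ bits per dimension, even with joint coding and nonlinear classifiers.

### 5.3 On the flexibility of the framework

Yang, Tomoko & Wang's weighted objective lets the user assign an importance to each task. Its optimum under a memory budget has a simple form.

**Corollary 3.** *For weights $\omega_1\ge\omega_2\ge\dots\ge0$ and $0<b<\infty$, the supremum over $b$-achievable forgetting curves satisfies*

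$$\sup_a\sum_k\omega_ka_k\ \asymp\ \sup_{K\ge1}\Big(\min\Big\{1,\frac b{\ln(eK)}\Big\}\sum_{k\le K}\omega_k^2\Big)^{1/2}.$$

Up to a constant factor, it is optimal to follow the weights up to a single horizon and to discard everything older.

## 6 CONCLUDING REMARKS

For independent isotropic Gaussian tasks, the norm $N_b$ describes the *stability-plasticity* trade-off at every memory budget, and an SPCA classifier attains it. The constants in Theorem 1 are not sharp, and we do not know the exact constant in Corollary 2. Correlated tasks, general covariances and ages that grow with the dimension are not covered.

## APPENDIX

Section A.1 rewrites $\Gamma$ in terms of ellipsoids, and Section A.2 analyzes the algorithm. Sections A.3–A.5 treat an arbitrary learner. Sections A.6–A.8 assemble the proofs of the theorems and corollaries.

## A DERIVATION OF THE TECHNICAL RESULTS

### A.1 On the norm $\Gamma$

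Let $I_i=\{2^i-1,\dots,2^{i+1}-2\}$ for $i\ge0$, so that $|I_i|=2^i$. For a sequence $x=(x_j)_{j\ge0}$, let $\|x\|_{I_i}$ be its Euclidean norm on $I_i$, and put

$$\Sigma(x)=\sum_{i\ge0}2^{i/2}\|x\|_{I_i}.$$

For a forgetting curve $a$, write $\hat a_j=2^{j/2}a_{2^j}$.

**Lemma 1.**

*(a) For every forgetting curve, $\|a\|_2\asymp\|\hat a\|_2$ and $\Gamma(a)\asymp\Sigma(\hat a)$.*

*(b) If $\alpha_j\ge0$ is nonincreasing and $\sum_jx_j^2/\alpha_j\le1$, then $\Sigma(x)^2\le3\sum_j\alpha_j$.*

*(c) If $\|x\|_2^2\le1/2$ and $\Sigma(x)<\infty$, there is a nonincreasing sequence $\alpha_j\in[0,1]$ with $\sum_jx_j^2/\alpha_j\le1$ and $\sum_j\alpha_j\le4\Sigma(x)^2$.*

*Proof.* (a) Let $r_j^2=\sum_{l\ge j}\hat a_l^2$. Monotonicity of $a$ gives $r_0^2/2\le\|a\|_2^2\le r_0^2$, and

$$\tfrac12r_{j+2}^2\le\sum_{l\ge k}a_l^2\le r_j^2\qquad\text{for }2^j\le k<2^{j+1}.$$

Hence $\Gamma(a)\asymp\sum_j(j+1)^{-1/2}r_j$. We have $r_0\ge\|\hat a\|_{I_0}$, and $\|\hat a\|_{I_{i+1}}\le r_j\le\sum_{l\ge i}\|\hat a\|_{I_l}$ for $j\in I_i$. Since $\sum_{j\in I_i}(j+1)^{-1/2}\asymp2^{i/2}$, summing over $i$ gives the claim.

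(b) Put $\bar\alpha_i=\alpha_{2^i-1}$. Then $\sum_i\|x\|_{I_i}^2/\bar\alpha_i\le1$, so $\Sigma(x)^2\le\sum_i2^i\bar\alpha_i$ by Cauchy–Schwarz. Finally, $2^i\bar\alpha_i\le2\sum_{j\in I_{i-1}}\alpha_j$ for $i\ge1$.

(c) For $j\in I_i$, take

$$\alpha_j=\min\Big\{1,\ 2\Sigma(x)\sum_{l\ge i}2^{-l/2}\|x\|_{I_l}\Big\}.$$

Keeping only the term $l=i$ gives $\sum_jx_j^2/\alpha_j\le\|x\|_2^2+1/2\le1$. Exchanging the sums gives $\sum_j\alpha_j\le4\Sigma(x)^2$. ∎

### A.2 Proof of Proposition 1

**Memory.** A counter of depth $D$ takes $P_D/\eta\le2\eta^{-2}\sqrt{K_D}$ values. Each level holds at most $\eta^{-1}+2$ snapshots, each with $\eta^{-2}$ values. Summing the logarithms over the coordinates gives (1).

**One window.** Fix a time $t$ and a coordinate. Let $L_j=t-\tau_j\in[K_j,(1+\eta)K_j]$ and $W_j=\sum_{\tau_j<\tau\le t}z_\tau$. The decoded value $\widetilde W_j$ is the centered residue modulo $P_j$ of

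$$X_j=R_t-R_{\tau_j}+\Delta_j\tilde u_j,$$

where $\tilde u_j$ is the fractional part of $R_{\tau_j}/\Delta_j+u_j$. The $\tilde u_j$ are i.i.d. uniform and independent of all inputs.

The rounding errors of the inputs are i.i.d., centered by symmetry, and bounded by $\eta/2$. Therefore $\|X_j-W_j\|_{L^2}\le3\eta\sqrt{L_j}$ and $\|X_j\|_{L^4}\le C\sqrt{L_j}$. Moreover,

$$|\widetilde W_j-X_j|\le2|X_j|\,\mathbb 1\{|X_j|\ge P_j/2\}\le4X_j^2/P_j,$$

and $P_j\ge\sqrt{K_j}/\eta$. It follows that $\|\widetilde W_j-W_j\|_{L^2}\le C\eta\sqrt{K_j}$. For small $\eta$, define

$$\widehat W_j=\frac{\widetilde W_j-\mathbb E\widetilde W_j}{\theta_j},\qquad\theta_j=\frac{\mathbb E[\widetilde W_jW_j]}{L_j}=1+O(\eta).\tag{2}$$

The error $e_j=\widehat W_j-W_j$ is centered and has norm at most $C\eta\sqrt{K_j}$. It depends only on $\tilde u_j$ and on the inputs in the window, and it is symmetric in those inputs. By this symmetry and the choice of $\theta_j$, it is uncorrelated with every $z_\tau$.

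**Several windows.** For $i<j$, window $i$ is contained in window $j$. Average $e_j$ over $\tilde u_j$ and take its Hoeffding decomposition. By symmetry, conditioning on the $L_i$ inputs of window $i$ keeps the fraction $\binom{L_i}r/\binom{L_j}r\le L_i/L_j$ of the variance of order $r\ge1$. This is the argument behind the correlation bound of Dembo et al. (2001). It gives

$$|\mathbb Ee_ie_j|\le\sqrt{L_i/L_j}\,\|e_i\|_{L^2}\|e_j\|_{L^2}\le C\eta^2\,2^{-(j-i)/2}\sqrt{K_iK_j}.$$

With $e_0=0$, both $\sum_{j\le D}\tilde y_je_j$ and $\sum_{j\le D}\tilde y_je_{j-1}$ therefore have second moment at most $C\eta^2\sum_{j\le D}\tilde y_j^2K_j$. The increments $W_j-W_{j-1}$ are independent, so

$$\mathbb Ew_t^2\le(1+C\eta)\sum_{j\le D}\tilde y_j^2K_j .$$

With $L_0=0$, we also have $\mathbb E[w_tz_{t-k+1}]=\tilde y_j\mathbb 1\{j\le D\}$ for $L_{j-1}<k\le L_j$. This expectation is zero for $k>L_J$.

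**Classification.** Averaging over coordinates, $\mathbb E\|\mathbf w_t\|^2/d$ is at most $1+C\eta$ and is bounded away from zero. Up to $o(1)$, the quantity $\mathbb E[\mathbf w_t^{\mathsf T}\mathbf z_{t-k+1}]/d$ equals $h_j$ for $k\in(L_{j-1},L_j]$. Up to $o(1)$, it is therefore at least $h_j$ for every $k\le K_j$, and it is always nonnegative.

The coordinates are independent, and their weights are bounded uniformly in $t$ and $d$. By Chebyshev's inequality, both $\|\mathbf w_t\|^2/d$ and $\mathbf w_t^{\mathsf T}\mathbf z_{t-k+1}/d$ concentrate, uniformly in $t$.

Gaussian conditioning gives $\boldsymbol\mu_\tau=(\beta+o(1))\mathbf z_\tau/\sqrt d+\boldsymbol\xi_\tau$. Here $\boldsymbol\xi_\tau$ is independent of the training data and the seed, with covariance at most $\frac\kappa d\mathbf I_d$. The advantage on task $\tau$ is $\mathbb E\,\Psi(\mathbf w_t^{\mathsf T}\boldsymbol\mu_\tau/\|\mathbf w_t\|)$. It remains to choose $\eta$ with $(1+C\eta)^{-1/2}\ge1-\varepsilon$. ∎

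### A.3 Reduction of a general classifier to a linear one

We average over time with a Banach limit $\langle\cdot\rangle$. This is a positive, shift-invariant linear functional on bounded sequences indexed by $t$, with $\langle1\rangle=1$. It satisfies the Cauchy–Schwarz inequality.

**Lemma 2.** *Fix $K$, $b<\infty$ and a sequence of learners with $b$ bits per dimension. For each large $d$, the seed $\zeta$ can be enlarged so that the following holds.*

*There are i.i.d. vectors $\mathbf z_t\sim\mathcal N(0,\mathbf I_d)$, independent of $\zeta$, such that $S_t$ is a function of $(S_{t-1},\mathbf z_t,\zeta)$. There are functions $\mathbf w_t$ of $(S_t,\zeta)$ with $\|\mathbf w_t\|\le1$, and numbers $\delta_k\ge0$ with $\sum_{k\le K}\delta_k\le\beta^2b$, such that for $k\le K$,*

$$\langle A_{t,k}\rangle\le\sqrt{2/\pi}\,\beta\,\ell_k+\delta_k+o(1),\qquad\text{where }\ \ell_k=\frac{\langle\mathbb E\,\mathbf w_t^{\mathsf T}\mathbf z_{t-k+1}\rangle}{\sqrt d}.\tag{3}$$

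*Proof.* The training labels and the residuals $y\mathbf x-\hat{\boldsymbol\mu}_t$ are independent of all true and empirical means. Add them to $\zeta$.

Next we reveal a little side information, in the manner of Montanari (2008). Draw auxiliary points $\boldsymbol\mu_t+\mathbf g$ for every task, with fresh noise, and let $\mathcal E_j$ contain the first $j$ points of each task. The quantity

$$G(j)=\sum_{k\le K}\big\langle\mathrm{mmse}(\boldsymbol\mu_{t-k+1}\mid S_t,\zeta,\mathcal E_j)\big\rangle$$

is nonincreasing and lies in $[0,K\kappa]$. Choose $j\le\sqrt d$ with $G(j)-G(j+1)\le K\kappa/\sqrt d$, and add $\mathcal E_j$ to $\zeta$.

Given $\zeta$, the means are independent with laws $\mathcal N(\boldsymbol\mu_t^0,\frac{\kappa_d}d\mathbf I_d)$. Here $\kappa_d=\kappa/(1+j\kappa/d)\to\kappa$ and $\mathbb E\|\boldsymbol\mu_t^0\|^2=\kappa-\kappa_d\to0$. The vectors

$$\mathbf z_t=(\hat{\boldsymbol\mu}_t-\boldsymbol\mu_t^0)\big/\sqrt{\kappa_d/d+1/n}$$

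have the required properties.

Fix $t$ and $k$, drop the task index $t-k+1$, and put $\mathcal G=\sigma(S_t,\zeta)$. Then

$$\mathbf m:=\mathbb E[\boldsymbol\mu\mid\mathcal G]=\boldsymbol\mu^0+\beta_d\,\mathbb E[\mathbf z\mid\mathcal G]/\sqrt d,\qquad\beta_d=\frac{\kappa_d}{\sqrt{\kappa_d+d/n}}\to\beta .$$

Let $P$ be the law of $\boldsymbol\mu+\mathbf g$ given $\mathcal G$. The formula of Guo et al. (2005) states that

$$I(\boldsymbol\mu;\boldsymbol\mu+\mathbf g\mid\mathcal G)=\tfrac12\int_0^1\mathrm{mmse}(\boldsymbol\mu\mid\mathcal G,\sqrt s\boldsymbol\mu+\mathbf g)\,ds,$$

and the integrand is nonincreasing. Consequently,

$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(P\,\|\,\mathcal N(\mathbf m,\mathbf I_d)\big)&=\tfrac12\mathrm{mmse}(\boldsymbol\mu\mid\mathcal G)-I(\boldsymbol\mu;\boldsymbol\mu+\mathbf g\mid\mathcal G)\\&\le\tfrac12\big[\mathrm{mmse}(\boldsymbol\mu\mid\mathcal G)-\mathrm{mmse}(\boldsymbol\mu\mid\mathcal G,\mathcal E_{j+1})\big].\end{aligned}$$

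By the choice of $j$, the time average of the right side is $o(1)$.

Let $\tilde f(\mathbf x)=(f_t(\mathbf x)-f_t(-\mathbf x))/2$ and $\varphi(\mathbf v)=\mathbb E_{\mathbf g}\tilde f(\mathbf v+\mathbf g)$. We have $A_{t,k}=\mathbb E\tilde f(\boldsymbol\mu+\mathbf g)$, so Pinsker's inequality gives $\langle A_{t,k}\rangle=\langle\mathbb E\varphi(\mathbf m)\rangle+o(1)$. The function $\tilde f$ is odd and bounded by one. Differentiating the Gaussian density therefore gives

$$\varphi(0)=0,\qquad\|\nabla\varphi\|\le\sqrt{2/\pi},\qquad\|\nabla^2\varphi\|_{\rm op}\le\mathbb E|g_1^2-1|\le1 .$$

The gradient bound lets us drop $\boldsymbol\mu^0$ at a cost $o(1)$. Taylor's formula then gives (3), with

$$\mathbf w_t=\sqrt{\pi/2}\,\nabla\varphi(0),\qquad\delta_k=\frac{\beta_d^2}{2d}\big\langle\mathbb E\|\mathbb E[\mathbf z_{t-k+1}\mid\mathcal G]\|^2\big\rangle .$$

To bound $\sum_k\delta_k$, note that a law with mean $\mathbf v$ has divergence at least $\|\mathbf v\|^2/(2s)$ from $\mathcal N(0,s\mathbf I_d)$. Thus, if $\mathbf B\sim\mathcal N(0,s\mathbf I_d)$ is independent of $\mathcal F$,

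$$\mathbb E\|\mathbb E[\mathbf B\mid S,\mathcal F]\|^2\le2s\,I(\mathbf B;S\mid\mathcal F).\tag{4}$$

By independence of the tasks, $\sum_kI(\mathbf z_{t-k+1};S_t\mid\zeta)\le H(S_t)\le bd\ln2$. Hence $\sum_k\delta_k\le\beta_d^2b\ln2\le\beta^2b$ for large $d$. ∎

### A.4 The retention profile

In this section and the next, $d$ is fixed and we use the objects of Lemma 2. Let $\mathcal F_t=\sigma(\zeta,\mathbf z_1,\dots,\mathbf z_t)$. For a block of length $L$, define

$$\mathbf B_{t,L}=\mathbf z_{t+1}+\dots+\mathbf z_{t+L},\qquad\mathbf M_{t,L}=\mathbb E[\mathbf B_{t,L}\mid S_{t+L},\mathcal F_t],$$

$$v(L)=\frac1d\big\langle\mathbb E\|\mathbf M_{t,L}\|^2\big\rangle\in[0,L],\qquad\rho_j=\frac{v(2^j)}{2^j}.$$

**Lemma 3.** *The sequence $\rho_j\in[0,1]$ is nonincreasing. For disjoint intervals of ages $E_1,\dots,E_r\subset\{1,\dots,K\}$ with $|E_i|=2^{j_i}$,*

$$\sum_i\frac{\big(\sum_{k\in E_i}\ell_k\big)^2}{|E_i|\,\rho_{j_i}}\le1 .\tag{5}$$

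*Proof.* Let $t_0\le t$, let $\mathbf Y$ be square integrable and $\mathcal F_t$-measurable, and put $\widehat{\mathbf Y}=\mathbb E[\mathbf Y\mid S_t,\mathcal F_{t_0}]$. For every real $y$,

$$\begin{aligned}\mathbb E[\mathbf Y+y\mathbf B_{t,L}\mid S_{t+L},\mathcal F_{t_0}]&=\mathbb E[\widehat{\mathbf Y}+y\mathbf B_{t,L}\mid S_{t+L},\mathcal F_{t_0}]\\&=\mathbb E[\widehat{\mathbf Y}+y\mathbf M_{t,L}\mid S_{t+L},\mathcal F_{t_0}].\end{aligned}\tag{6}$$

The first equality holds because $S_{t+L}$ is a function of $S_t$, $\zeta$ and inputs independent of $\mathcal F_t$. The second is the tower property.

Since $\mathbb E[\mathbf M_{t,L}\mid\mathcal F_t]=0$, the vectors $\widehat{\mathbf Y}$ and $\mathbf M_{t,L}$ are orthogonal. The second moment of (6) is therefore at most

$$\mathbb E\|\widehat{\mathbf Y}\|^2+y^2\,\mathbb E\|\mathbf M_{t,L}\|^2.\tag{7}$$

Taking $t_0=t-L$, $\mathbf Y=\mathbf B_{t-L,L}$ and $y=1$ gives $v(2L)\le2v(L)$. This proves monotonicity.

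Now fix real $y_i$ and let $\mathbf Y_t=\sum_iy_i\sum_{k\in E_i}\mathbf z_{t-k+1}$. Apply (7) with $t_0=0$ to the intervals in chronological order, using $y=0$ on the gaps. Averaging over time,

$$\frac1d\big\langle\mathbb E\|\mathbb E[\mathbf Y_t\mid S_t,\zeta]\|^2\big\rangle\le\sum_iy_i^2|E_i|\rho_{j_i}.$$

As $\mathbf w_t$ is a function of $(S_t,\zeta)$ with norm at most one, the left side is at least $\big(\sum_iy_i\sum_{k\in E_i}\ell_k\big)^2$. Optimizing over the $y_i$ gives (5). ∎

### A.5 The memory cost of the retention profile

Define

$$F(L)=\frac2d\big\langle H(S_{t+L}\mid\mathcal F_t)\big\rangle\in[0,\,2b\ln2].$$

Then $F(0)=0$, and shift invariance gives

$$\frac2d\big\langle I(\mathbf z_{t+1},\dots,\mathbf z_{t+L};S_{t+L+k}\mid\mathcal F_t)\big\rangle=F(L+k)-F(k).\tag{8}$$

So $F$ is nondecreasing, and disjoint ranges of ages draw on disjoint parts of the budget.

**Lemma 4.** $\sum_{j\ge0}\rho_j\le17b$.

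*Proof.* Split $\mathbf B_{t,2L}$ into its two halves and condition on $(S_{t+2L},\mathcal F_t)$. By (4) and (8), the conditional mean of the older half has time-averaged second moment at most $dL\,[F(2L)-F(L)]$. The conditional mean of the newer half is a conditional expectation of $\mathbf M_{t+L,L}$. The triangle inequality gives

$$\sqrt{2\rho_{j+1}}\le\sqrt{F(2^{j+1})-F(2^j)}+\sqrt{\rho_j}.$$

Also, $\sqrt{2\rho_0}\le\sqrt{2F(1)}$ by (4). Let $r=\sum_{j\le J}\rho_j$. Minkowski's inequality in the index $j$ yields

$$\sqrt{2r}\le\sqrt{F(1)+F(2^J)}+\sqrt r .$$

Thus $r\le4b\ln2/(\sqrt2-1)^2\le17b$ for every $J$. ∎

The next lemma gives the sharp cost per octave, at the price of an additive term.

**Lemma 5.** *For integers $0=j_0<j_1<\dots<j_m$,*

$$\sum_{i=1}^m(j_i-j_{i-1})\rho_{j_i}\le2b+14m .$$

*Proof.* Throughout, $\mathbf g$ is an independent standard Gaussian vector.

*Step 1: an entropy inequality.* Let $\mathbf U$ be square integrable, and let $\mathbf M$ take finitely many values with $\mathbb E[\mathbf U\mid\mathbf M]=\mathbf M$. Let $p$ be the density of $\mathbf M+\sqrt s\,\mathbf g$. The function $\ln p(\mathbf x)+\|\mathbf x\|^2/(2s)$ is the logarithm of a sum of exponentials of affine functions, hence convex. Gibbs' inequality, followed by Jensen's inequality given $(\mathbf M,\mathbf g)$, gives

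$$h(\mathbf U+\sqrt s\,\mathbf g)\le-\mathbb E\ln p(\mathbf U+\sqrt s\,\mathbf g)\le h(\mathbf M+\sqrt s\,\mathbf g)+\frac{\mathbb E\|\mathbf U-\mathbf M\|^2}{2s}.\tag{9}$$

*Step 2: summation over times and scales.* Put

$$\mathcal J_L(s)=\frac2d\big\langle I(\mathbf M_{t,L};\mathbf M_{t,L}+\sqrt s\,\mathbf g\mid\mathcal F_t)\big\rangle\ge0 .$$

Given $\mathcal F_t$, apply (9) with $\mathbf U=\mathbf M_{t,L-1}+\mathbf z_{t+L}$ and $\mathbf M=\mathbf M_{t,L}$, as (6) allows. The vector $\mathbf U+\sqrt s\,\mathbf g$ has the law of $\mathbf M_{t,L-1}+\sqrt{s+1}\,\mathbf g$. The time average of $\mathbb E\|\mathbf U-\mathbf M\|^2/d$ is $v(L-1)+1-v(L)$. Using $\ln(1+1/s)\ge1/s-1/(2s^2)$, we obtain

$$\frac{v(L)-v(L-1)}s\le\mathcal J_L(s)-\mathcal J_{L-1}(s+1)+\frac1{2s^2}.$$

Let $1\le k\le N$. Sum over $1\le L\le N$ and over integers $k\le s<N$. After telescoping and dropping nonpositive terms,

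$$v(N)\ln\frac Nk\le\sum_{L=1}^N\mathcal J_L(k)+\sum_{s=1}^N\mathcal J_N(s)+N.\tag{10}$$

The capacity bound for the Gaussian channel gives $\mathcal J_N(s)\le\ln(1+N/s)\le\sqrt{N/s}$. The second sum in (10) is thus at most $2N$.

*Step 3: charging the first sum to ages above $k$.* Write $\mathbf M=\mathbf M_{t,L}$ and $S'=S_{t+L+k}$. The chain rule and the capacity bound give

$$I(\mathbf M;\mathbf M+\sqrt k\,\mathbf g\mid\mathcal F_t)\le I(\mathbf M;S'\mid\mathcal F_t)+\frac{\mathbb E\|\mathbf M-\mathbf M_{t,L+k}\|^2}{2k},$$

because $\mathbf M_{t,L+k}$ is determined by $(S',\mathcal F_t)$. By (6), $\mathbf M_{t,L+k}$ is the conditional expectation of $\mathbf M+\mathbf B_{t+L,k}$. Hence

$$\frac1d\big\langle\mathbb E\|\mathbf M-\mathbf M_{t,L+k}\|^2\big\rangle\le2k+2\,[v(L)+k-v(L+k)].$$

Together with (8), this gives, for $L\le N$,

$$\mathcal J_L(k)\le F(2N)-F(k)+4+\frac2k\,[v(L)-v(L+k)].$$

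The brackets sum to at most $\sum_{L\le k}v(L)\le k^2$. Substituting into (10) and using $k\le N$,

$$\frac{v(N)}N\ln\frac Nk\le F(2N)-F(k)+9 .$$

For $i<j$, take $k=2^i$ and $N=2^{j-1}$. Since $\rho_j\le\rho_{j-1}\le1$,

$$(j-i)\rho_j\le\frac{F(2^j)-F(2^i)}{\ln2}+14 .$$

Summing over consecutive pairs $(j_{i-1},j_i)$ proves the lemma. ∎

### A.6 Proof of Theorem 1

**The bound on $\|a\|_2$.** Fix $K$ and condition on the classifier and the task means. The advantage on a task with mean $\boldsymbol\mu$ is the inner product, in Gaussian $L^2$, of $f_t$ with the function $\mathbf g\mapsto e^{-\|\boldsymbol\mu\|^2/2}\sinh(\boldsymbol\mu^{\mathsf T}\mathbf g)$.

For the last $K$ tasks, these functions have Gram matrix $[\sinh(\boldsymbol\mu_\tau^{\mathsf T}\boldsymbol\mu_{\tau'})]$, which tends to $\sinh(\kappa)\mathbf I_K$ in probability. The squared conditional advantages sum to at most the norm of this matrix, and also to at most $K$. Jensen's inequality and bounded convergence give $\sum_{k\le K}a_k^2\le\sinh\kappa$. Hence $\|a\|_2\le C$ for any amount of memory.

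**The bound on $\Gamma(a)$.** Let $b<\infty$, fix $J$, and apply Lemma 2 with $K=2^J$. Take $E_0=\{1\}$ and $E_j=(2^{j-1},2^j]$ for $1\le j\le J$. Put

$$x_j=|E_j|^{-1/2}\Big|\sum_{k\in E_j}\ell_k\Big|\quad(j\le J),\qquad x_j=0\quad(j>J).$$

Lemma 3 gives $\sum_jx_j^2/\rho_{\max(j-1,0)}\le1$. Lemmas 1(b) and 4 then give $\Sigma(x)\le C\sqrt b$.

Since $a$ is nonincreasing, $a_{2^j}$ is at most the average of $a$ on $E_j$. By (3),

$$\hat a_j\le\sqrt2\,\beta x_j+2\beta^2b\,2^{-j/2}+o(1)\qquad(j\le J).\tag{11}$$

In $\Sigma(\hat a)$, the groups $I_i$ with $2^i\le b$ contribute at most $C\sqrt b\,\|\hat a\|_2\le C\sqrt b$. On the other groups we use (11). There $b\le\sqrt b\,2^{i/2}$, so the middle term of (11) contributes at most

$$C\sqrt b\sum_{i\ge0}2^i\,2^{-2^{i-1}}\le C\sqrt b .$$

Letting $d\to\infty$ and then $J\to\infty$ gives $\Sigma(\hat a)\le C\sqrt b$. By Lemma 1(a), this proves (i).

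**Achievability.** If every truncation $a_k\mathbb 1\{k\le K\}$ is $b$-achievable, then so is $a$, by letting $K$ grow slowly enough with $d$. Truncation does not increase $N_b$, so we may assume that $a$ is nonzero and finitely supported. The case $b=\infty$ then follows from the case of large finite $b$.

Let $\lambda=1/\Psi(\beta/2)$. By concavity, $\Psi(\beta h/2)\ge h/\lambda$ for $0\le h\le1$. If $\|a\|_2$ is small enough, Lemma 1(c) applies to $x=2\lambda\hat a$ and gives a sequence $(\alpha'_j)_{j\ge0}$. Use Proposition 1 with $\varepsilon=1/2$ and the following levels:

- horizon $1$, with height $\lambda a_1$ and fraction $\alpha'_0$;
- for each $j\ge0$ with $a_{2^j}>0$, horizon $2^{j+1}$, with height $\lambda a_{2^j}$ and fraction $\alpha'_j$.

The hypothesis of the proposition holds because $3\lambda^2\sum_j\hat a_j^2/\alpha'_j\le1$. In particular, all heights are at most one, so the resulting curve dominates $a$. By (1) and Lemma 1, the memory is at most

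$$C\sum_j\alpha'_j\le C\,\Gamma(a)^2\le Cb\,N_b(a)^2 .$$

This is at most $b$ when $N_b(a)$ is small enough, which proves (ii). ∎

### A.7 Proof of Theorem 2

The function $\mathcal V$ is convex and finite on $(\sum_ip_i,\infty)$, so it is continuous at $1$. Fix a small $\varepsilon>0$.

**Upper bound.** Apply Proposition 1 with $h_i=(1-\varepsilon)^{-2}\sqrt{p_i/K_i}$ and with fractions attaining $\mathcal V((1-\varepsilon)^4)$. For large $T$ the heights are decreasing. Since $\Psi(x)\sim\sqrt{2/\pi}\,x$ at zero, the resulting curve dominates $a$. By (1),

$$b^\star(T)\le\tfrac12\mathcal V\big((1-\varepsilon)^4\big)\log_2T+O(1).$$

**Lower bound.** Suppose that $a$ is $b$-achievable. As $\mathcal V\le1$, we may assume $b\le\log_2T$. Put $j_0=0$ and $j_i=\lfloor\log_2(\varepsilon K_i)\rfloor$. For large $T$, the range $(K_{i-1},K_i]$ contains disjoint intervals of length $2^{j_i}$ that cover $n_i\ge(1-2\varepsilon)K_i$ ages.

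Apply Lemma 2 with $K=K_m$, taking $d$ large for this $T$. Summing (3) over the covered ages of the $i$-th range gives

$$\sum_k\ell_k\ \ge\ n_i\sqrt{p_i/K_i}-Cb-1\ \ge\ (1-\varepsilon)\,n_i\sqrt{p_i/K_i},$$

since $\sqrt{K_i}/\log T\to\infty$. By Cauchy–Schwarz, the intervals of this range contribute at least $(1-2\varepsilon)^3p_i/\rho_{j_i}$ to (5). Thus $(\rho_{j_i})_i$ is feasible for $\mathcal V((1-2\varepsilon)^{-3})$. Lemma 5 now gives

$$2b+14m\ \ge\ \sum_i(j_i-j_{i-1})\rho_{j_i}\ \ge\ \mathcal V\big((1-2\varepsilon)^{-3}\big)\log_2T-O(1).$$

In both bounds, the $O(1)$ term does not depend on $T$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### A.8 Proofs of the corollaries

**Corollary 1.** Changing finitely many terms of $a$ does not affect the finiteness of $\Gamma(a)$ or $\|a\|_2$. Necessity therefore follows from Theorem 1(i). Conversely, the stated condition implies $N_b(a)<\infty$, since $\|a\|_2\le\Gamma(a)$. By dominated convergence, $N_b(\min(a,\delta))\to0$ as $\delta\to0$. For small $\delta>0$, the curve $\min(a,\delta)$ is thus achievable, and it agrees with $a$ at large ages. In the example, $\hat a_j$ is of order $(j+1)^{-\gamma}$, so $\Sigma(\hat a)$ converges exactly when $\sum_i2^{i(1-\gamma)}$ does. ∎

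**Corollary 2.** Here $\hat a_j=\lambda\,\mathbb 1\{2^j\le T\}$. Lemma 1(a) gives $\|a\|_2\asymp\lambda\sqrt{\ln T}$ and $\Gamma(a)\asymp\lambda\ln T$. Apply Theorem 1. ∎

**Corollary 3.** Let $\Omega$ be the right side. A curve supported on $\{1,\dots,K\}$ satisfies $\Gamma(a)\le C\|a\|_2\sqrt{\ln(eK)}$. Theorem 1(ii), applied to a suitable multiple of $\omega_k\mathbb 1\{k\le K\}$, gives the lower bound $\Omega/C$.

For the upper bound, let $G_i=\{k:\lfloor\log_2k\rfloor\in I_i\}$. On $G_i$ we have $\ln(ek)\le2^{i+1}$, and the Euclidean norm of $a$ is at most $\|\hat a\|_{I_i}$. On the union of the $G_i$ with $2^i\le b$, the norm of $\omega$ is at most $C\Omega$. On each remaining $G_i$, it is at most $C\Omega\sqrt{2^i/b}$. Cauchy–Schwarz, Lemma 1(a) and Theorem 1(i) give

$$\sum_k\omega_ka_k\le C\Omega\big(\|a\|_2+\Sigma(\hat a)/\sqrt b\big)\le C\Omega .\qquad∎$$
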